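# Wavelet Amendment Bypasses a Planted-Clique Barrier in Hammerstein Systems With Long Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—The value of an existing model (a pre-model) of the nonlinearity in a Hammerstein system is examined. The input is white and uniform, and the noise is white and Gaussian. The dynamics is an unknown filter with gain at most one and $L=k^\ell$ taps, where $k$ is the number of measurements and $0<\ell<1$. For nonlinearities of bounded variation, recovered up to scale, the minimax squared error is shown to be $k^{-2/3}+(\sqrt L/k)^{4/5}$ within logarithmic factors. A pre-model having a fixed correlation with the nonlinearity does not improve this rate, but its wavelet amendment attains the rate in $O(k\log k)$ operations. Without a pre-model, $k^{-2/3}+(\sqrt L/k)^{3/4}$ is attained in polynomial time. For $L\le k^{2/3}$, no polynomial-time estimate improves on the latter rate by a power of $k$, unless the planted biclique conjecture fails. The results are established for a scale of Besov classes. For the uniformly smooth classes in this scale the two rates coincide.**

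***Index Terms*—Computational lower bounds, Hammerstein system, minimax rates, nonlinear system identification, planted clique, semiparametric approach, wavelet thresholding.**

## I. Introduction

Śliwiński, Rozenblit, Marcellin and Klempous [1] proposed to repair a polynomial model of a Hammerstein nonlinearity with a wavelet add-on, mainly in order to handle discontinuities. Their convergence rate is the same for every pre-model, including the zero one. It is also the same for every dynamics. Their analysis thus leaves a basic question open: is amending a model any easier than identifying the nonlinearity from scratch?

As in other nonparametric algorithms, cf. [2], [3], the system in [1] is fixed, one tap of the impulse response is used, and the others act as noise. When the response is spread over many taps, each carries little of the signal. They must then be combined, and this requires some knowledge of the nonlinearity. We let the number of taps grow polynomially with the number of measurements. For a uniform white input, white Gaussian noise and a filter of bounded gain, we show that

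- a pre-model does not change the minimax rate, which we determine up to logarithmic factors;
- with a pre-model, this rate is attained in nearly linear time;
- without one, the best polynomial-time rate is slower by a power of $k$ for spatially inhomogeneous classes, such as bounded variation, over an explicit range of filter lengths. This last statement is conditional on the planted biclique conjecture.

In this setting, therefore, the benefit of a pre-model is computational.

The input-output cross-correlations form a noisy rank-one matrix, cf. [4], one factor of which is sparse in a wavelet basis. This links the problem to sparse principal components, from which we borrow several ideas. Screening by column energy is due to Johnstone and Lu [5]. Alternating updates go back to Narendra and Gallman [6], and were combined with thresholding in [7], [8]. Planted clique was used as a source of statistical hardness in [9], [10], and our conversion of bits into Gaussian variables follows [10], [11]. The thresholding bound is that of Donoho and Johnstone [12].

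To our knowledge, the rates below, the embedding of a biclique in Hammerstein data, and the resulting separation of amendment from identification are new. Limits imposed by memory rather than time are studied in [13].

## II. Assumptions and Preliminaries

The system is described by the equation

$$y_t=\sum_{i=0}^{L-1}\lambda_i\,m(x_{t-i})+z_t,\qquad t=1,\dots,k, \tag{1}$$

with the following assumptions:

1) The inputs $x_t$ are independent and uniform on $[0,1]$. The noise variables $z_t$ are standard Gaussian, independent of each other and of the inputs.
2) The length $L=\lfloor k^\ell\rfloor$, with fixed $0<\ell<1$, is known. The impulse response $\lambda\ne0$ is unknown and satisfies $\sup_\omega|\sum_i\lambda_ie^{\mathrm{i}\omega i}|\le1$.
3) The nonlinearity belongs to the class $\mathcal F(\nu,q)$ defined in Section II-A.
4) All inputs and outputs appearing in (1) are measured.

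For amendment we add:

5) A nonrandom pre-model $\tilde\mu$ is given, with $\int\tilde\mu=0$, $\|\tilde\mu\|=1$, $\|\tilde\mu\|_\infty\le\sqrt k$, and $|\langle\tilde\mu,m\rangle|\ge\gamma\|m\|$ for a fixed $\gamma\in(0,1)$.

Unmarked norms are Euclidean or $L^2[0,1]$ norms. Put $u=\lambda/\|\lambda\|$, $\mu=\|\lambda\|m$ and $\rho=\|\mu\|$, so that $\rho^2$ is the output signal-to-noise ratio. The scale of $m$ is not identifiable, and we measure the error of a zero-mean estimate $\hat m$ by

$$D(\hat m)=\min_{c\in\mathbb R}\|\mu-c\hat m\|^2\le\rho^2\le 1,\qquad \mathrm{MISE}\,\hat m=E\,D(\hat m). \tag{2}$$

*Remark 1:* Since the input is white, $D(\hat m)$ is the power of the noise-free output that the best Hammerstein model with nonlinearity $\hat m$ leaves unexplained.

Throughout, $h=\ln k$ and $k$ is large. The positive constants $C,c$ depend only on the fixed parameters. We write $A\lesssim B$ for $A\le h^CB$.

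### A. Wavelet Classes

Let $\{\psi_{jn}\}$, $j\ge0$, $0\le n<2^j$, be an orthonormal wavelet basis of the zero-mean functions on $[0,1]$. We assume that boundedly many wavelets of each scale are nonzero at any point, and that

$$\sum_n|\psi_{jn}(x)|\le C_\psi2^{j/2}. \tag{3}$$

The Haar basis qualifies. So do the interval wavelets of [14], once the constant is removed from their coarsest space.

Fix $0<q\le2$ and $\nu\ge1/q$, and put

$$\nu'=\nu+\frac12-\frac1q\ \ge\ \frac12,\qquad \bar\nu=\nu+\frac14-\frac1{2q}.$$

The Besov class $\mathcal F(\nu,q)$ consists of the zero-mean functions with $|m|\le1$ and

$$\Big(\sum_n|\langle m,\psi_{jn}\rangle|^q\Big)^{1/q}\le2^{-j\nu'}\quad\text{for all }j. \tag{4}$$

As $\|\lambda\|\le1$, the function $\mu$ belongs to this class too. We denote its coefficients by $\beta_{jn}$.

*Remark 2:* For wavelets with enough vanishing moments, a small multiple of a centered function with Hölder exponent $\nu$ lies in $\mathcal F(\nu,2)$. If the function also has finitely many jumps, a small multiple lies in $\mathcal F(\nu,1/\nu)$. For the Haar basis, $\mathcal F(1,1)$ contains all centered functions of total variation at most one. The functions in our lower bounds are then of this kind, so all the theorems hold for the unit ball of bounded variation.

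### B. Planted Bicliques

The *planted biclique conjecture*, see [15], is the following. Let $L,N\to\infty$ with $\ln L$ and $\ln N$ of the same order, and fix $0<\eta<1/2$. Then no randomized polynomial-time test distinguishes, with both error probabilities tending to zero,

- an $L\times N$ matrix of independent fair bits, from
- such a matrix in which a random $\lceil L^{1/2-\eta}\rceil\times\lceil N^{1/2-\eta}\rceil$ submatrix has been filled with ones.

The ordinary *planted clique conjecture* says the same of a clique of size $n^{1/2-\eta}$ in a random graph on $n$ vertices with edge probability $1/2$.

A polynomial-time estimate reads the measurements rounded to polynomially many bits and returns a finite wavelet expansion.

## III. Identification Algorithms

Choose windows of $T=\lfloor k/h^2\rfloor$ consecutive time instants, separated by gaps of length $2L$. For a window $W$, a filter $a\in\mathbb R^L$ and a zero-mean function $g$, define

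$$Z(a,g)=\frac1T\sum_{t\in W}g(x_t)\sum_{i=0}^{L-1}a_i\,y_{t+i}. \tag{5}$$

Its mean is $\langle a,u\rangle\langle g,\mu\rangle$, and different windows give independent statistics. Each successive step below uses a new window, and parallel runs share it. Only $O(h)$ windows are needed.

Put

$$\epsilon=h^6/\sqrt k,\qquad \delta=\sqrt L/k,\qquad \Delta=\epsilon^2\sqrt L=h^{12}\delta .$$

Only scales with $2^j\le k$ are used. With $e_i$ denoting the coordinate vectors, there are three elementary steps:

- The *filter step* computes $\mathbf a(g)=(Z(e_i,g))_{0\le i<L}$ and returns $\mathsf F(g)=\mathbf a(g)/\|\mathbf a(g)\|$.
- The *projection step* $\mathsf P_S(a)$, for a set $S$ of indices at a scale $j$, returns $\sum_{n\in S}Z(a,\psi_{jn})\psi_{jn}$ normalized to unit norm.
- The *wavelet step* $\mathsf W(a)$ returns the sum of the terms $Z(a,\psi_{jn})\psi_{jn}$ for which $|Z(a,\psi_{jn})|>2\epsilon$.

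A zero vector is normalized arbitrarily.

*Algorithm A (amendment):* Return $\hat m_A=\mathsf W(\mathsf F(\tilde\mu))$.

*Algorithm B (exhaustive search):* For all $j$ and $s$ with $s2^j\le k$, list the functions

$$g=s^{-1/2}\sum_{n\in S}\pm\psi_{jn},\qquad |S|=s. \tag{6}$$

On the first window compute $a_g=\mathbf a(g)/\max\{\|\mathbf a(g)\|,\epsilon\sqrt L\}$. On the second, find the $g$ with the largest score $|Z(a_g,g)|-\epsilon\sqrt s$. For this $g$, return $\hat m_B=\mathsf W(a_g/\|a_g\|)$.

*Algorithm C (screening and alternation):*

1. Compute $\mathbf a(\psi_{jn})$ on two windows, and let $Q_{jn}$ be the inner product of the two vectors.
2. At each scale form two sets $S$: the set of all indices, and $\{n:Q_{jn}>h\Delta\}$.
3. For each nonempty $S$, alternate $\mathsf P_S$ and $\mathsf F$ for $\lceil\log_2k\rceil+2$ rounds, ending with $\mathsf F$. Start one run from every $e_i$ and one from every $\psi_{jn}$, $n\in S$.
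4. Apply $\mathsf W$ to all the resulting filters. Return the outcome of largest norm as $\hat m_C$.

### A. Computational Issues

None of the algorithms uses $\nu$, $q$ or $\gamma$. Algorithm A consists of two convolutions and one pass over the wavelets. It takes $O(k\log k)$ operations, counting an evaluation of a wavelet or of the pre-model as one. It can also be run on-line with running sums, and it never alters the pre-model. Algorithm C takes polynomial time, whereas Algorithm B does not.

## IV. Algorithm Properties

Two rates govern the problem:

$$R_{\rm stat}=k^{-\frac{2\nu}{2\nu+1}}+\Big(\frac{\sqrt L}{k}\Big)^{\frac{4\nu}{4\nu+1}},\qquad
R_{\rm poly}=k^{-\frac{2\nu}{2\nu+1}}+\Big(\frac{\sqrt L}{k}\Big)^{\frac{4\bar\nu}{4\bar\nu+1}}. \tag{7}$$

They are equal for $q=2$. For $q<2$ we have $\bar\nu<\nu$. The same index $\bar\nu$ arises in minimax testing over Besov classes [16].

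### A. Minimax Rate

*Theorem 1:* Uniformly under Assumptions 1–5,

$$\mathrm{MISE}\,\hat m_A\lesssim R_{\rm stat}.$$

*Proof:* See Appendix B. ∎

The next theorem shows that this rate is optimal, and that the pre-model is not needed if computation is free.

*Theorem 2:*

(i) Uniformly under Assumptions 1–4, $\mathrm{MISE}\,\hat m_B\lesssim R_{\rm stat}$.

(ii) Let $\tilde\mu$ be any fixed unit-norm multiple of a member of $\mathcal F(\nu,q)$. Every estimate has $\mathrm{MISE}\gtrsim R_{\rm stat}$ for some system satisfying Assumptions 1–5 with this pre-model.

*Proof:* See Appendix B. ∎

### B. Rate in Polynomial Time

*Theorem 3:* Uniformly under Assumptions 1–4,

$$\mathrm{MISE}\,\hat m_C\lesssim R_{\rm poly}.$$

Moreover, $\mathrm{MISE}\,\hat m_C\lesssim R_{\rm stat}$ for those systems for which $\rho^2\ge h^{40}R_{\rm poly}$.

*Proof:* See Appendix C. ∎

*Theorem 4:* Let $\ell\le1-1/(4\bar\nu)$ and $\zeta>0$. If the planted biclique conjecture holds, then no polynomial-time estimate has

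$$\mathrm{MISE}=O(k^{-\zeta}R_{\rm poly})$$

uniformly under Assumptions 1–4. For $\ell=1/(2\bar\nu+1)$, which always lies in the above range, the ordinary planted clique conjecture suffices.

*Proof:* See Appendix D. ∎

The theorems have the following consequences:

- For $q=2$, unknown dynamics may slow the convergence, but the minimax rate is attained in polynomial time.
- For every $q<2$ and $\ell=1/(2\bar\nu+1)$, the rate $R_{\rm poly}$ is of order $k^{-2\bar\nu/(2\bar\nu+1)}$ and exceeds $R_{\rm stat}$ by a power of $k$. Under the planted clique conjecture, amendment then outperforms every polynomial-time algorithm that starts from scratch.

*Remark 3:* By Theorem 3, the gap concerns systems whose signal-to-noise ratio lies between $R_{\rm stat}$ and $R_{\rm poly}$, up to logarithmic factors. The hard nonlinearities are trains of many narrow pulses. No gap is claimed for a fixed number of jumps.

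## V. Numerical Illustration

For nonlinearities of bounded variation, $\nu=q=1$ and $\bar\nu=3/4$. The table lists the exponents $e$ in the rates $k^{-e}$, computed from (7). All its columns lie within the range of Theorem 4.

| $\ell$ | $\le2/9$ | $1/3$ | $2/5$ | $1/2$ | $2/3$ |
|---|---|---|---|---|---|
| Minimax; amendment | $2/3$ | $2/3$ | $16/25$ | $3/5$ | $8/15$ |
| Polynomial time, from scratch | $2/3$ | $5/8$ | $3/5$ | $9/16$ | $1/2$ |

For $2/9<\ell\le1/3$, not knowing the dynamics costs nothing in the minimax exponent, yet it lowers the polynomial-time exponent. At $\ell=2/3$ the latter falls to $1/2$, the exponent obtained for discontinuous nonlinearities in [1].

## VI. Conclusion

We found the minimax rate for the nonlinearity of a Hammerstein system with long unknown dynamics and, conditionally, the best polynomial-time rate. For spatially inhomogeneous classes the two can differ, and a crude pre-model closes the gap.

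Our upper bounds assume more about the input and the noise than [1] does, and their logarithmic factors are far from optimized. Whether $R_{\rm poly}$ is the polynomial-time limit also for $\ell>1-1/(4\bar\nu)$ remains open.

## Appendix A: Auxiliary Lemmas

*Lemma 1:* Fix an integer $s\ge1$ and at most $3k$ vectors $v_i\in\mathbb R^L$ of norm at most one. Fix also at most $(2k)^s$ pairs $(a,g)$ such that

- $\|a\|\le1$ and $a=\sum_i\alpha_iv_i$ with $\sum_i|\alpha_i|\le3\sqrt s$;
- $\int g=0$, $\|g\|\le1$ and $\|g\|_\infty\le C\sqrt k/s$.

Then, with probability at least $1-e^{-ch^2}$, all these pairs satisfy

$$|Z(a,g)-\langle a,u\rangle\langle g,\mu\rangle|\le\epsilon\sqrt s .$$

*Proof:* Let $c_r=\sum_ia_i\lambda_{i+r}$. By Assumption 2 and Parseval's identity, $\sum_rc_r^2\le\|a\|^2$. We have

$$\sum_ia_iy_{t+i}=c_0m(x_t)+w_t^-(a)+w_t^+(a),$$

where $c_0=\langle a,\lambda\rangle$ and

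$$w_t^-(a)=\sum_{r>0}c_rm(x_{t-r})+\sum_ia_iz_{t+i},\qquad w_t^+(a)=\sum_{r<0}c_rm(x_{t-r}).$$

Two bounds hold outside an event of probability $e^{-ch^2}$.

First, Hoeffding's inequality and the Gaussian tail bound give $|w_t^\pm(v_i)|\le h$ for all $t\in W$ and all $i$. By linearity, $|w_t^\pm(a)|\le3h\sqrt s$ for all the pairs.

Second, consider the sums $\sum_tm(x_t)e^{\mathrm i\omega t}$ and $\sum_tz_te^{\mathrm i\omega t}$ over the at most $3T$ instants involved. They are bounded by $h\sqrt T$ for all $\omega$. Indeed, the same tail bounds apply on a grid of $O(T)$ frequencies, and Bernstein's inequality for trigonometric polynomials extends them to all $\omega$. Parseval's identity now yields $\sum_{t\in W}w_t^\pm(a)^2\le4h^2T$ whenever $\|a\|\le1$.

Given the noise, $\sum_tg(x_t)w_t^-(a)$ is a martingale in forward time, and $\sum_tg(x_t)w_t^+(a)$ is one in reverse time. Freedman's inequality [17] states the following. For a martingale with increments bounded by $b$, the probability that it exceeds $\sqrt{2v\tau}+b\tau$ in modulus while its predictable variation is at most $v$ is at most $2e^{-\tau}$.

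Replace $w_t^\pm$ by zero when its modulus exceeds $3h\sqrt s$, and take

$$v=4h^2T,\qquad b=3h\sqrt s\,\|g\|_\infty,\qquad \tau=sh^2 .$$

After division by $T$, both martingales are at most $Ch^5\sqrt{s/k}$. The centered sum $c_0\sum_t\big(g(x_t)m(x_t)-\langle g,m\rangle\big)$ has independent terms and obeys the same bound. A union bound over the pairs completes the proof. ∎

By (3), a unit-norm combination of wavelets with $2^j\le k$ is bounded by $C\sqrt k$. For such a $g$, or for $g=\tilde\mu$, the case $s=1$ gives

$$|Z(a,g)-\langle a,u\rangle\langle g,\mu\rangle|\le\epsilon\|a\|\|g\|. \tag{16}$$

By conditioning, (16) holds simultaneously for polynomially many pairs determined by earlier windows. In the proofs of the upper bounds we work on the event where all the invoked bounds hold. Since $D\le1$, its complement contributes $O(e^{-ch^2})$ to the MISE.

For a unit filter $a$, write $\kappa(a)=|\langle a,u\rangle|$. Let $\mu_S$ be the projection of $\mu$ on the wavelets indexed by $S$.

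*Lemma 2:* Let $a$ and $g$ have unit norm, and put $\kappa=\kappa(a)$, $b=|\langle g,\mu\rangle|$ and $B=\|\mu_S\|$.

(a) If $b\ge2\epsilon$, then $\kappa(\mathsf F(g))\ge\frac14\min\{1,\,b/(\epsilon\sqrt L)\}$. The same lower bound holds for $|\langle a_g,u\rangle|$.

(b) If $\kappa B\ge2\epsilon$, then $|\langle\mathsf P_S(a),\mu_S/B\rangle|\ge\frac14\min\{1,\,\kappa B/(\epsilon\sqrt{|S|})\}$.

(c) We have $\|\mathsf W(a)\|\le2\kappa\rho$ and, if $\kappa>0$,

$$\|\mathsf W(a)/\langle a,u\rangle-\mu\|^2\le C(\epsilon/\kappa)^{4\nu/(2\nu+1)}.$$

*Proof:* By (16), $|\langle\mathbf a(g),u\rangle|=|Z(u,g)|\ge b-\epsilon$. Applying (16) to each coordinate gives $\|\mathbf a(g)\|\le b+\epsilon\sqrt L$. This proves (a). Part (b) follows in the same way, with the two arguments of $Z$ interchanged.

In (c), each empirical coefficient is within $\epsilon$ of $\langle a,u\rangle\beta_{jn}$. A retained one has $\kappa|\beta_{jn}|>\epsilon$, and is therefore at most $2\kappa|\beta_{jn}|$ in modulus. This gives the first claim.

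Whether the coefficient is retained or not, its error is at most $3\min\{\kappa|\beta_{jn}|,\epsilon\}$. With $\theta=\epsilon/\kappa$, (4) gives

$$\sum_{j,n}\min\{\beta_{jn}^2,\theta^2\}\le\sum_j\min\{2^j\theta^2,\ \theta^{2-q}2^{-jq\nu'}\}\le C\theta^{4\nu/(2\nu+1)},$$

since the two geometric sequences cross at $2^j=\theta^{-2/(2\nu+1)}$. The scales with $2^j>k$ add at most $2/k$, because $q\le2$ and $\nu'\ge1/2$. ∎

Call a unit filter *good* if $\kappa(a)\ge4h^{-3}\min\{1,\rho/(\epsilon\sqrt L)\}$.

*Lemma 3:* Let $\rho^2\ge h^{40}R_{\rm stat}$. Suppose that a list of polynomially many unit filters contains a good one. Then the outcome $\mathsf W(a)$ of largest norm over the list has $D\le h^{31}R_{\rm stat}$.

*Proof:* Suppose first that $\kappa(a)\ge h^{-3}\min\{1,\rho/(\epsilon\sqrt L)\}$. Since $\rho\ge\delta^{2\nu/(4\nu+1)}$,

$$\epsilon/\kappa(a)\le h^3\max\{\epsilon,\Delta/\rho\}\le h^{15}\max\{k^{-1/2},\delta^{(2\nu+1)/(4\nu+1)}\}.$$

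Lemma 2(c) then gives $\|\mathsf W(a)/\langle a,u\rangle-\mu\|^2\le h^{31}R_{\rm stat}$.

In particular, a good filter $a^*$ has $\|\mathsf W(a^*)\|\ge\kappa(a^*)\rho/2$. By the first claim of Lemma 2(c), the selected filter has $\kappa\ge\kappa(a^*)/4$. The preceding bound therefore applies to it. ∎

*Lemma 4:* Let $\rho^2\ge4/k$. There are a scale $N=2^j\le k$, a set $S^*$ of $s$ indices at this scale, and a number $\mathcal E\ge c\rho^2/h^2$, such that $\beta_{jn}^2\ge\mathcal E/s$ on $S^*$ and

$$\mathcal E\le s^{-2\nu},\qquad \mathcal E\le(sN)^{-\frac{2\nu}{2\nu+1}},\qquad \mathcal E\le\min\{s,\sqrt N\}^{-4\bar\nu}. \tag{17}$$

*Proof:* The scales with $2^j\le k$ carry energy at least $\rho^2/2$, so one of them carries at least $c\rho^2/h$. Order its coefficients by decreasing modulus and put $\mathcal E=\max_ss\beta_{(s)}^2$. Let $S^*$ index the $s$ largest coefficients for a maximizing $s$. The energy of the scale is at most $\mathcal E\sum_{s\le k}1/s$, which gives the lower bound on $\mathcal E$.

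By (4),

$$\mathcal E\le s^{1-2/q}N^{-2\nu'}=s^{-2\nu}(s/N)^{2\nu'}.$$

The first inequality in (17) follows from $s\le N$. For the second, let $\alpha=2\nu/(2\nu+1)$. Then $(sN)^{-\alpha}=s^{-2\alpha}(s/N)^\alpha$, while $\nu\ge\alpha$ and $2\nu'\ge\alpha$. For the third, use $1-2/q\le0$ and $1-2/q-4\nu'=-4\bar\nu$. ∎

## Appendix B: Proofs of Theorems 1 and 2

In both upper bounds we may assume that $\rho^2\ge h^{40}R_{\rm stat}$, since $D\le\rho^2$. By Lemma 3, it then suffices to show that the filter passed to $\mathsf W$ is good.

*Theorem 1.* We have $|\langle\tilde\mu,\mu\rangle|\ge\gamma\rho\ge2\epsilon$. By Lemma 2(a), $\mathsf F(\tilde\mu)$ is good. ∎

*Theorem 2(i).* On the first window, put

$$v_{jn}=\frac{\mathbf a(\psi_{jn})-\beta_{jn}u}{\epsilon\sqrt L}.$$

By (16), $\|v_{jn}\|\le1$. For $g$ as in (6),

$$\mathbf a(g)=\langle g,\mu\rangle u+\epsilon\sqrt{L/s}\sum_{n\in S}\pm v_{jn}.$$

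Hence $|\langle g,\mu\rangle|\le\|\mathbf a(g)\|+\epsilon\sqrt{Ls}$. It follows that $a_g$ is a combination of $u$ and the $v_{jn}$ whose coefficients have absolute sum at most $3\sqrt s$.

Also, $\|g\|_\infty\le C_\psi\sqrt{2^j/s}\le C_\psi\sqrt k/s$, and for each $(j,s)$ there are at most $(2k)^s$ functions $g$. Lemma 1 therefore applies on the second window, conditionally on the first. Every score lies between

$$|\langle a_g,u\rangle\langle g,\mu\rangle|-2\epsilon\sqrt s\quad\text{and}\quad|\langle a_g,u\rangle|\,\rho. \tag{18}$$

Take $S^*$ from Lemma 4, so that $\mathcal E\ge h^{37}R_{\rm stat}$. By (17), $sN\le k$ and

$$\mathcal E/s\ge\mathcal E^{1+1/(2\nu)}\ge256\epsilon^2,\qquad \mathcal E/\sqrt s\ge\mathcal E^{1+1/(4\nu)}\ge16\Delta. \tag{19}$$

The function (6) built on $S^*$ with the signs of $\beta_{jn}$ is thus on the list, and it has $\langle g,\mu\rangle\ge\sqrt{\mathcal E}$. By Lemma 2(a), (18) and (19), its score is at least

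$$\tfrac18\min\{\sqrt{\mathcal E},\ \mathcal E/(\epsilon\sqrt L)\}.$$

By (18), the winner has $|\langle a_g,u\rangle|\ge ch^{-2}\min\{1,\rho/(\epsilon\sqrt L)\}$. Since $\|a_g\|\le1$, its normalization is good. ∎

*Theorem 2(ii).* Let $N=2^j$ be large. By the Varshamov–Gilbert lemma [18], there are at least $2^{N/8}$ sign vectors $\xi$ at mutual Hamming distances at least $N/8$. Put

$$m_\xi=c_0N^{-\nu}\Big(\tilde\mu+c_1N^{-1/2}\sum_n\xi_n\psi_{jn}\Big).$$

For small fixed $c_0,c_1>0$, these functions satisfy Assumptions 3 and 5. Both $\|m_\xi\|$ and $\|m_\xi\|_\infty$ are of order $c_0N^{-\nu}$.

The component of $\tilde\mu$ at scale $j$ tends to zero, so the lines spanned by the $m_\xi$ are separated by a fixed angle. If the line nearest to $\hat m$ is not the true one, then

$$D(\hat m)\ge c\|\lambda\|^2N^{-2\nu}. \tag{20}$$

Let $P_\xi$ be the law of the data, and $P_0$ their law for $m=0$. By Fano's inequality [18], for uniformly drawn $\xi$ the nearest line is wrong with probability at least $1/2$, provided that all divergences $\mathrm{KL}(P_\xi\|P_0)$ are at most a small multiple of $N$. We make two choices of $\lambda$ and $N$.

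First take $\lambda=e_0$, and let $N$ be the least power of two above $k^{1/(2\nu+1)}$. The divergence equals $k\|m_\xi\|^2/2\le Cc_0^2N$. Thus (20) gives the first term of $R_{\rm stat}$.

Next draw the $\lambda_i$ independently from $\mathcal N(0,1/(Lh^2))$, and let $N$ be the least power of two above $\delta^{-2/(4\nu+1)}$. Let $M$ be the $k\times L$ matrix with entries $m_\xi(x_{t-i})$. Given the inputs, $y$ is centered Gaussian with covariance $I+MM^T/(Lh^2)$. Since $x-\ln(1+x)\le x^2/2$ for $x\ge0$,

$$\mathrm{KL}(P_\xi\|P_0)\le\frac{E\|M^TM\|_F^2}{4L^2h^4}\le\frac{\|m_\xi\|_\infty^4(Lk^2+L^2k)}{4L^2h^4}\le\frac{CN}{h^4}.$$

Here we used the fact that each off-diagonal entry of $M^TM$ is a sum of $k$ uncorrelated zero-mean terms.

With probability $1-o(1)$, we have $\|\lambda\|^2\ge1/(2h^2)$ and, by the frequency-grid argument of Lemma 1, $\lambda$ satisfies Assumption 2. So (20) holds for an admissible system with probability at least $1/2-o(1)$. This gives the second term of $R_{\rm stat}$, up to a factor $ch^{-2}$. ∎

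## Appendix C: Proof of Theorem 3

Assume that $\rho^2\ge h^{40}R_{\rm poly}$, since otherwise $D\le\rho^2$ suffices. By Lemma 3, we only need to show that some run ends with a good filter.

*Screening.* Let $a=\mathbf a(\psi_{jn})$ on the first window. Then $Q_{jn}=Z(a,\psi_{jn})$ on the second. By (16),

$$|\langle a,u\rangle-\beta_{jn}|\le\epsilon,\qquad \|a\|\le|\beta_{jn}|+\epsilon\sqrt L,$$

and hence

$$|Q_{jn}-\beta_{jn}^2|\le2\epsilon|\beta_{jn}|+\Delta\le\beta_{jn}^2/2+3\Delta .$$

The screened set thus contains every index with $\beta_{jn}^2\ge3h\Delta$, and only indices with $\beta_{jn}^2\ge h\Delta/2$.

Take the scale and the set $S^*$ of Lemma 4. Then $\mathcal E\ge h^{37}R_{\rm poly}$, and (17) gives

$$\mathcal E/\min\{s,\sqrt N\}\ge\mathcal E^{1+1/(4\bar\nu)}\ge3h\Delta .$$

If $s\le\sqrt N$, let $S$ be the screened set, which then contains $S^*$. Otherwise let $S$ be the whole scale. In both cases $B=\|\mu_S\|$ satisfies

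$$B^2\ge\mathcal E,\qquad B^2\ge\tfrac h2\,\epsilon^2\sqrt{L|S|}. \tag{21}$$

*Alternation.* The iterates lie alternately in $\mathbb R^L$ and in the span of the wavelets indexed by $S$. Let $d_1\le d_2$ be the dimensions of these two spaces. By the correlation of an iterate we mean the modulus of its inner product with $u$ or with $\mu_S/B$, as appropriate.

Put $P=B/\epsilon$, so that $P^2\ge\frac h2\sqrt{d_1d_2}$ by (21). Lemma 2(a) and (b) say that a step into the space of dimension $d$ turns a correlation $\xi$ with $\xi P\ge2$ into one of at least $\frac14\min\{1,\xi P/\sqrt d\}$.

Some starting vector in the space of dimension $d_1$ has correlation at least $d_1^{-1/2}$. Consider any iterate in this space with correlation $\xi\ge1/(4\sqrt{d_1})$. Then $\xi P\ge2$, and the next correlation $\xi'$ satisfies

$$\frac{\xi'P}{\sqrt{d_1}}\ge\frac14\min\Big\{\sqrt{h/2},\ \frac{h\xi}2\Big\}.$$

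In particular $\xi'P\ge2$. The step after that therefore gives a correlation of at least $\min\{1/4,2\xi\}$.

After $\lceil\log_2k\rceil$ rounds, the correlation in the smaller space is at least $1/4$, and it stays so. The final filter either lies in that space or is one step away from it. Consequently

$$\kappa\ge\frac1{16}\min\Big\{1,\frac B{\epsilon\sqrt L}\Big\}.$$

Since $B\ge\sqrt{\mathcal E}\ge c\rho/h$, this filter is good. ∎

## Appendix D: Proof of Theorem 4

If the first term of $R_{\rm poly}$ dominates, the claim follows from Theorem 2(ii). Otherwise let $N=2^j$ be the largest power of two not exceeding $\delta^{-2/(4\bar\nu+1)}$. Then $R_{\rm poly}$ is of order $\delta\sqrt N$. The restriction on $\ell$ gives $LN\le k$.

Suppose that a polynomial-time estimate has $\mathrm{MISE}=O(k^{-\zeta}\delta\sqrt N)$ uniformly. Fix $0<\eta<\zeta$ so small that $k^\eta\le N^{1/4}$. We construct a test which detects, in an $L\times N$ matrix of fair bits, any planted block $I\times J$ with

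$$L^{1/2-\eta}\le|I|\le\sqrt L,\qquad N^{1/2-\eta}\le|J|\le\sqrt N. \tag{22}$$

The null hypothesis corresponds to an empty block.

*Step 1: Gaussian entries.* Let $\varphi_a$ denote the density of $\mathcal N(a,1)$. Replace each one by a draw from $\varphi_{1/h}$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_{1/h})_+$, obtained by rejection sampling.

We have $\varphi_{1/h}(w)\le2\varphi_0(w)$ for $w\le h\ln2$. A fair bit thus yields $\mathcal N(0,1)$ within total variation $e^{-ch^2}$, and the total error over all entries is $o(1)$.

Multiply row $i$ by an independent random sign $\varsigma_i$, and call the result $G$. Draw a standard Gaussian matrix $G'$ and put

$$G_1=(G+G')/\sqrt2,\qquad G_2=(G-G')/\sqrt2 .$$

Given $I$, $J$ and the signs, these matrices are independent and have independent Gaussian entries of unit variance. The means are $\varsigma_i/(\sqrt2h)$ on $I\times J$, and zero elsewhere.

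*Step 2: Hammerstein data.* Draw uniform inputs and form the $k\times LN$ matrix

$$X_{t,(i,n)}=\psi_{jn}(x_{t-i}).$$

It equals $\sum_rX_r$, where $X_r=H_r\otimes\boldsymbol\psi(x_r)^T$. Here $\boldsymbol\psi=(\psi_{jn})_n$, and $(H_r)_{ti}$ is one if $t-i=r$ and zero otherwise. The $X_r$ are independent and centered, with

$$\|X_r\|\le C_\psi\sqrt N,\qquad \sum_rEX_rX_r^T=LN\cdot\mathrm{Id},\qquad \sum_rEX_r^TX_r=k\cdot\mathrm{Id}.$$

Since $LN\le k$, the matrix Bernstein inequality [19, Th. 1.6] gives

$$P(\|X\|\ge w)\le2k\exp\Big(-\frac{w^2/2}{k+C_\psi\sqrt N\,w/3}\Big).$$

Put $K=h\sqrt k$. As $N\le k/L$, we get $\|X\|\le K/2$ with probability $1-o(1)$. On this event, draw a standard Gaussian vector $z'$ and set

$$y=K^{-1}X\,\mathrm{vec}(G_1)+(\mathrm{Id}-K^{-2}XX^T)^{1/2}z'.$$

Given the inputs, the block and the signs, $y$ is Gaussian with identity covariance. Under the alternative, it follows (1) with

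$$\lambda_i=\frac{\varsigma_i\mathbf 1\{i\in I\}}{h\sqrt{|I|}},\qquad m=\beta\sum_{n\in J}\psi_{jn},\qquad \beta=\frac1h\sqrt{\frac{|I|}{2k}}.$$

*Step 3: Admissibility.* By the frequency-grid argument of Lemma 1, $\lambda$ satisfies Assumption 2 with probability $1-o(1)$ over the signs.

By (22), $\beta^2\le\delta/h^2$. Since $1/q+2\nu'=(4\bar\nu+1)/2$, the choice of $N$ gives

$$\beta^2|J|^{2/q}\le\delta N^{1/q}/h^2\le N^{-2\nu'}/h^2 .$$

This proves (4). By (3) and $\nu'\ge1/2$, it also gives $|m|\le C_\psi/h\le1$. Finally,

$$\rho^2=\frac{|I||J|}{2h^4k}\ge\frac{k^{-\eta}\delta\sqrt N}{2h^4}. \tag{23}$$

*Step 4: The test.* Apply the estimate to the simulated data. Let $\hat v$ be the normalized vector of its coefficients at scale $j$. Reject the null hypothesis if

$$\|G_2\hat v\|^2>L+h\sqrt L .$$

Given the block and the signs, $\hat v$ is independent of $G_2$. Under the null hypothesis the statistic is therefore $\chi^2_L$, and the test rejects with probability $o(1)$.

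Under the alternative, (23) and $\eta<\zeta$ show that the MISE is $o(\rho^2)$. By Markov's inequality, $D\le\rho^2/2$ with probability $1-o(1)$. On this event $(\sum_{n\in J}\hat v_n)^2\ge|J|/2$. The statistic is then noncentral $\chi^2_L$, with parameter

$$\vartheta\ge\frac{|I||J|}{4h^2}\ge\frac{\sqrt L\,N^{1/4}}{4h^2}\ge h^2\sqrt L .$$

Its mean is $L+\vartheta$ and its variance is $2L+4\vartheta$. By Chebyshev's inequality, the test rejects with probability $1-o(1)$.

All the steps can be carried out to exponentially small error in polynomial time. The simulated measurements have bounded marginal densities, so sufficient precision changes their rounded values with probability $o(1)$. We thus have a polynomial-time test, contrary to the planted biclique conjecture.

If $\ell=1/(2\bar\nu+1)$, then $L$ and $N$ are of the same order. Given a graph on $n$ vertices, choose $k$ so that $L+N\le n$ and both are of order $n$. Take the block of the adjacency matrix between two disjoint vertex sets of sizes $L$ and $N$. A planted clique of size $n^{1/2-\eta/2}$ induces a block satisfying (22) with probability $1-o(1)$. The same test then contradicts the planted clique conjecture. ∎
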